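# The Limits of Divide-and-Conquer Averaging for Distributions with a Finite Endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many machines a divide-and-conquer (DC) algorithm can use for a distribution with a finite endpoint. Each of $k\asymp m^\kappa$ machines computes an arbitrary statistic from $m$ i.i.d. observations, and the results are averaged. We consider Hall-type classes whose largest extreme value index is $\gamma_0\in(-2,0)$, with second order parameter $-\beta$ at that index. The oracle rate for the index is attainable if $\kappa<\beta\max(2,1/|\gamma_0|)$, and is unattainable if the inequality is reversed. The same threshold applies to the endpoint when $\gamma_0>-1/2$, whereas averaging fails for the endpoint at every $\kappa>0$ when $\gamma_0<-1/2$. Under a smoothness condition, we obtain the exact minimax exponent for the index for every $\kappa$. If $\gamma_0>-1/2$, this exponent has a plateau, on which polynomially more machines give no polynomial gain in accuracy.

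*Keywords:* Extreme value index, Endpoint, Distributed inference, Minimax lower bound

## 1 Introduction

When a sample is spread over many machines and cannot be pooled, the simplest remedy is to compute an estimate on each machine and average the results. The benchmark for such a DC algorithm is an oracle who sees all the data. Averaging reduces variance but leaves bias unchanged, so the algorithm may fall behind the oracle when there are too many machines; see Shamir et al. (2014) and Rosenblatt and Nadler (2016) for averages of empirical risk minimizers.

Chen et al. (2022a) study this question for a positive extreme value index $\gamma$. They average Hill estimators based on $d\ge1$ exceedances on each of $k$ machines of size $m$. Their limit theory requires $\sqrt{kd}A(m/d)=O(1)$, where $A$ is the second order function. If $|A(t)|\asymp t^\rho$, this forces
$$k=O(m^{2|\rho|}).\tag{1.1}$$
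Daouia et al. (2024) optimize the weights of the average, Chen et al. (2021) develop tail process tools for other estimators, and Chen et al. (2022b) correct the bias under a third order condition. These results concern particular estimators built from local top order statistics. They do not bound what other local statistics could achieve.

Chen et al. (2022a) motivate their work by a case that their theory does not cover. For a finite endpoint, the local maxima should be combined by a maximum, and the authors suggest that averaging may lose the oracle property. We ask how far their approach can be carried in this case, for both the index and the endpoint, if the local statistic may be chosen freely.

Let $n=mk$ i.i.d. observations from $F$ be stored on $k$ machines, and let $\mathbf X_j$ be the sample on machine $j$. A *DC estimator* is any statistic
$$\hat\tau=\frac1k\sum_{j=1}^kT_j(\mathbf X_j),\tag{1.2}$$
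with real measurable $T_j$ that may depend on $m$ and $k$. This includes deterministic weights, heterogeneous numbers of exceedances and all local bias corrections.

We work with $k\asymp m^\kappa$ and with classes of distributions having $-2<\gamma<0$. In terms of the least favourable $(\gamma,\rho)$ in the class, the oracle rate for the index is attainable up to the threshold
$$k=m^{|\rho|\max(2,\,1/|\gamma|)}.$$
Thus no DC estimator improves the exponent in (1.1) when $\gamma\le-1/2$, and the best possible exponent is $\rho/\gamma$ when $\gamma>-1/2$. For smooth classes we also find the best rate exponent beyond the threshold. We know of no earlier lower bound that separates all DC estimators from the oracle in this problem.

The threshold has a simple interpretation. The oracle uses the observations within a distance $h$ of the endpoint, and a single machine can locate the endpoint to within some distance $W$. Averaging keeps the oracle rate when $h$ is polynomially larger than $W$, even if most machines hold none of the oracle's observations. It fails when $h$ is polynomially smaller than $W$.

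The lower bounds start from the Chapman and Robbins (1951) inequality applied to mixtures; see Cai and Low (2011) and Derumigny and Schmidt-Hieber (2023) for inequalities of this type. The main step shows that a random displacement of the endpoint hides a change of index from single observations, leaving only its effect on close pairs. The loss of first order information under random shifts is familiar from multireference alignment (Perry et al., 2019). The upper bounds use Taylor expansions in which products of several resolutions are truncated, an idea due to Kerkyacharian and Picard (1996) and Robins et al. (2008).

Section 2 gives the results for plain averages, and Section 3 treats nonlinear functions of averages. Section 4 contains examples. All proofs are in Section 5.

## 2 Main Results: Plain Averages

We impose the following condition on the number of machines.

**Condition A.** $m\to\infty$ and $k\asymp m^\kappa$ for a fixed $\kappa>0$.

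For the distribution we use a uniform version of the model of Hall (1982). Fix $1/2<\alpha_1<\alpha_0$, $0<C_1<C_2$, $b,L>0$ and an integer $s\ge0$. Fix also $\bar x\in(0,1/2)$ with $L\bar x^b\le1/2$ and $C_2(2\bar x)^{\alpha_0}<1$.

**Condition B.** $F$ ranges over the class $\mathcal F$ of all distributions with right endpoint $\theta\in[-1,1]$ such that, for some $\alpha\in[\alpha_1,\alpha_0]$ and $C\in[C_1,C_2]$,
$$1-F(\theta-x)=Cx^\alpha\{1+r(x)\},\qquad |r^{(l)}(x)|\le Lx^{b-l}\quad(0<x\le\bar x,\ 0\le l\le s).$$

The extreme value index of $F$ is $\gamma=-1/\alpha$, and $-b/\alpha$ plays the role of $\rho$. The case $s=0$ imposes no smoothness. The rates are governed by $\alpha_0$, and the interval $[\alpha_1,\alpha_0]$ may be arbitrarily short. Write
$$\gamma_0=-\frac1{\alpha_0},\qquad \beta=\frac b{\alpha_0},\qquad w=\max\Big\{\frac1{\alpha_0},\frac{1+b}{\alpha_0+2b}\Big\}.$$
The second term in the maximum is the larger one exactly when $\alpha_0>2$.

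For $\tau\in\{\gamma,\theta\}$, define
$$R_n(\tau)=\inf_{\hat\tau}\sup_{F\in\mathcal F}\{\mathbb E_F(\hat\tau-\tau(F))^2\}^{1/2},$$
where the infimum is over all DC estimators. Randomization does not change $R_n$, since a conditional expectation given the data preserves the form (1.2). We compare $R_n$ with the classical oracle rates (Hall, 1982; Drees, 1998),
$$\varepsilon_n(\gamma)=n^{-\beta/(1+2\beta)},\qquad \varepsilon_n(\theta)=n^{-w}.$$

### 2.1 The range in which the oracle rate is attainable

Define
$$\kappa_1=\beta\max(2,1/|\gamma_0|)=(\alpha_0+2b)w-1.\tag{2.1}$$

**Theorem 2.1.** Suppose Conditions A and B hold.

(i) If $\kappa<\kappa_1$, then $R_n(\gamma)\asymp\varepsilon_n(\gamma)$. If also $\gamma_0>-1/2$, then $R_n(\theta)\asymp\varepsilon_n(\theta)$. No estimator based on the pooled sample improves these orders.

(ii) If $\kappa>\kappa_1$, there is an $\eta>0$ such that $R_n(\tau)\ge n^\eta\varepsilon_n(\tau)$ for large $n$, for both $\tau=\gamma$ and $\tau=\theta$.

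(iii) If $\gamma_0<-1/2$, the conclusion of (ii) holds for $\tau=\theta$ at every $\kappa>0$.

**Remark 2.1.** Both rates $\varepsilon_n$ are always available to the oracle. It can split the pooled sample with a small $\kappa$ and apply (i). For the endpoint with $\gamma_0\le-1/2$, it can use the sample maximum projected onto $[-1,1]$.

### 2.2 The optimal rate beyond the threshold

Define
$$\kappa_2=\kappa_1\Big\{1+\frac{(1+2\gamma_0)_+}{1+2\beta}\Big\}=2(\alpha_0+b)w-2.\tag{2.2}$$

**Theorem 2.2.** Suppose Conditions A and B hold. If $\kappa>\kappa_2$, suppose also that $s\ge\alpha_0+b+1$. Then $R_n(\gamma)=m^{-e(\kappa)+o(1)}$, where
$$e(\kappa)=\frac{\beta\{1+\min(\kappa,\kappa_1)\}}{1+2\beta}+\frac{\beta(\kappa-\kappa_2)_+}{4+\gamma_0+2\beta}.$$
The lower bound holds for every $s\ge0$.

If $\gamma_0>-1/2$, then $\kappa_2>\kappa_1$, and the exponent is constant on $[\kappa_1,\kappa_2]$. Beyond $\kappa_2$ it increases again, because enough machines hold a close pair of observations near the endpoint. Such pairs reveal the index without a precise knowledge of the endpoint.

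**Remark 2.2.** The results concern rates and not limit distributions. The estimators depend on the constants of the class and are designed to prove attainability. We do not determine the $m^{o(1)}$ factors, or the exact rate for the endpoint in cases (ii) and (iii) of Theorem 2.1.

## 3 Nonlinear Functions of Averages

Some distributed procedures, such as that of Chen et al. (2022b), average several statistics and then apply a smooth function. We show that this does not move the threshold when the error is controlled through the fluctuation of the averages.

Let $T$ take values in a separable Hilbert space, and let $\Phi$ be a real 1-Lipschitz function on that space. The space, $T$ and $\Phi$ may depend on $m$ and $k$. Any other Lipschitz constant can be absorbed into $T$. Define
$$D_n(\tau)^2=\inf_{T,\Phi}\sup_{F\in\mathcal F}\Big\{|\Phi(\mathbb E_FT)-\tau(F)|^2+\frac1k\mathbb E_F\|T-\mathbb E_FT\|^2\Big\}.\tag{3.1}$$
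Twice the expression in braces bounds the mean squared error of $\Phi(k^{-1}\sum_jT(\mathbf X_j))$.

**Theorem 3.1.** Suppose Conditions A and B hold.

(i) $D_n(\tau)\le R_n(\tau)$, and parts (ii) and (iii) of Theorem 2.1 hold with $D_n$ in place of $R_n$.

(ii) If $\kappa>\kappa_1$ and $s\ge\alpha_0+b+1$, then $D_n(\gamma)=m^{-e^*(\kappa)+o(1)}$, where
$$e^*(\kappa)=\frac{\beta(1+\kappa_1)}{1+2\beta}+\frac{\beta(\kappa-\kappa_1)}{2+2\beta}.$$

**Remark 3.1.** These lower bounds apply to the criterion (3.1). They cannot apply to the mean squared error of arbitrary functions of averages, because an average of local empirical distribution functions determines the pooled sample.

## 4 Examples

The table lists three classes, each with a typical member. The column $2\beta$ is the exponent in (1.1). The last two columns give the slope of $e(\kappa)$.

| Typical member | $(\alpha_0,b)$ | $2\beta$ | $\kappa_1$ | $\kappa_2$ | Below $\kappa_1$ | Above $\kappa_2$ |
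|---|---|---|---|---|---|---|
| Beta(2,1) | (1,1) | 2 | 2 | 2 | 1/3 | 1/5 |
| Beta(2,4) | (4,1) | 1/2 | 1 | 4/3 | 1/6 | 1/17 |
| $F(x)=e^{-x^4}$, $x\le0$ | (4,4) | 2 | 4 | 14/3 | 1/3 | 4/23 |

In the second class, (1.1) allows $m^{1/2}$ machines, while a suitable average keeps the oracle rate with $m^\kappa$ machines for every $\kappa<1$. Increasing $k$ from $m$ to $m^{4/3}$ then leaves the optimal error for the index at $m^{-1/3+o(1)}$.

## 5 Proofs

### 5.1 Preliminary

All bounds are uniform over $\mathcal F$. Constants may depend on the class and on the fixed exponents chosen below. The symbol $\tilde O$ allows an additional power of $\log m$. Lemmas 5.1–5.4 serve the upper bounds, and Lemmas 5.5–5.6 the lower bounds.

**Lemma 5.1.** Half of the observations on a machine yield a pilot $(\tilde\alpha,\tilde C,\tilde\theta)\in[\alpha_1,\alpha_0]\times[C_1,C_2]\times[-1,1]$ such that, for some $c>0$,
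$$|\tilde\alpha-\alpha|+|\tilde C-C|=O(m^{-c}),\qquad|\tilde\theta-\theta|=\tilde O(m^{-w})$$
on an event $\mathcal E$ whose complement has probability $O(m^{-M})$ for every $M$.

*Proof.* Let $M^{(1)}\ge M^{(2)}\ge\cdots$ be the order statistics of $m'=\lfloor m/2\rfloor$ observations, and let $d=\lceil m^{2b/(\alpha_0+2b)}\rceil$. Condition B gives $\theta-F^{\leftarrow}(1-p)=(p/C)^{1/\alpha}\{1+O(p^{b/\alpha})\}$, and $(d/m)^{b/\alpha}=O(d^{-1/2})$. By Bernstein's inequality, outside an event of probability $O(e^{-c'\log^2m})$,
$$\theta-M^{(jd)}=\Big(\frac{jd}{Cm'}\Big)^{1/\alpha}\{1+\tilde O(d^{-1/2})\}\quad(j=1,2,4),\qquad\theta-M^{(1)}=\tilde O(m^{-1/\alpha_0}).$$
Following Pickands (1975), put
$$\frac1{\tilde\alpha}=\log_2\frac{M^{(2d)}-M^{(4d)}}{M^{(d)}-M^{(2d)}},\qquad\tilde\theta=M^{(d)}+\frac{M^{(d)}-M^{(2d)}}{2^{1/\tilde\alpha}-1},\qquad\tilde C=\frac{d/m'}{(\tilde\theta-M^{(d)})^{\tilde\alpha}}.$$
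The errors of $\tilde\alpha$ and $\tilde C$ are $\tilde O(d^{-1/2})$. The error of $\tilde\theta$ is $\tilde O((d/m)^{1/\alpha}d^{-1/2})=\tilde O(m^{-(1+b)/(\alpha_0+2b)})$. If $\alpha_0\le2$, replace $\tilde\theta$ by $M^{(1)}$ after computing $\tilde C$. Finally, project onto the stated ranges, using fixed values where a formula is undefined. $\square$

In Lemmas 5.2–5.4, moments are conditional on a pilot in $\mathcal E$, and $\Delta=\alpha-\tilde\alpha$. Note that $t^\Delta\to1$ whenever $t$ is a fixed power of $m$.

Every estimator below uses the pilot and a fresh subsample, which may be any prescribed positive fraction of the remaining observations. Hence any fixed number of conditionally independent copies is available. Every estimator is also bounded by a fixed power of $m$ for all data, so $\mathcal E^c$ is negligible. Consequently, if a local statistic has conditional bias at most $B$ and conditional variance at most $S^2$, its average over the machines has root mean squared error
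$$O(B+S/\sqrt k+m^{-M})\quad\text{for every }M.\tag{5.1}$$

Call $\hat\xi$ an *$(a,v)$-estimator* of a bounded vector $\xi$ if $|\mathbb E\hat\xi-\xi|=O(m^{-a})$ and $(\mathbb E|\hat\xi|^2)^{1/2}=O(m^v)$.

**Lemma 5.2.** Let $0<c<a/2$ and $0<p'<p$. Let $\xi_0$ be a bounded function of the pilot with $|\xi_0-\xi|=O(m^{-c})$. Let $g$ and each of its derivatives be uniformly bounded on balls of a fixed radius around the possible values of $\xi_0$. Suppose that $\xi$ has an $(a,pa)$-estimator, and an $(a',p'a')$-estimator for every $a'\in(0,a-c/2]$. Then $g(\xi)$ has an $(a,pa)$-estimator.

*Proof.* Choose $c=a_0<\dots<a_{I-1}=a-c/2<a_I=a$ such that $p'a_i\le pa_{i-1}$ for $1\le i<I$. Let $\hat\xi_0=\xi_0$, and let $\hat\xi_i$ be the given estimator with accuracy $a_i$. Put $\zeta_i=\mathbb E(\hat\xi_i-\hat\xi_{i-1})=O(m^{-a_{i-1}})$. Since $\xi=\xi_0+\sum_i\zeta_i+O(m^{-a})$, Taylor's formula gives
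$$g(\xi)=\sum_{0\le q\le a/c}\frac1{q!}\sum_{i_1,\dots,i_q}g^{(q)}(\xi_0)[\zeta_{i_1},\dots,\zeta_{i_q}]+O(m^{-a}).$$
Discard the terms with $\sum_la_{i_l-1}\ge a$, each of which is $O(m^{-a})$. In every remaining term, replace $\zeta_{i_l}$ by $\hat\xi_{i_l}-\hat\xi_{i_l-1}$ computed on the $l$th of several disjoint subsamples. This estimates the term without bias.

A remaining term that contains the index $I$ is linear, because $a_{I-1}+a_0>a$. Its $L^2$ norm is therefore $O(m^{pa})$. By independence, every other term has $L^2$ norm of order at most
$$m^{p'\sum_la_{i_l}}\le m^{p\sum_la_{i_l-1}}\le m^{pa}.\qquad\square$$

**Lemma 5.3.** Let $t=m^{-y}$ with $0<y<w$, and let $h\le1$ be a fixed power of $m$. The vector
$$Ch^\Delta\big(1,\ \alpha,\ (\theta-\tilde\theta)/t\big)$$
has an estimator with bias $\tilde O(t^b)$ and standard deviation $\tilde O((mt^{\alpha_0})^{-1/2})$. If $h=t$, the logarithmic factors can be omitted.

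*Proof.* Put $\nu=(\theta-\tilde\theta)/t$. Choose $N\ge1$ so large that $|\nu|^{N+1}+|\Delta|^{N+1}=O(t^b)$. With $\hat F$ the empirical distribution function of the subsample, consider
$$\hat S=t^{-\tilde\alpha}\int_1^2K(z)\{1-\hat F(\tilde\theta-tz)\}\,dz.$$
Only observations above $\theta-3t$ contribute, so $\operatorname{Var}\hat S=O(\|K\|_\infty^2/(mt^{\alpha_0}))$. Moreover,
$$\mathbb E\hat S=Ct^\Delta\int_1^2K(z)(z+\nu)^\alpha dz+O(\|K\|_\infty t^b).$$
Expanding in $\nu$ and $\Delta$ gives
$$\mathbb E\hat S=Ct^\Delta\sum_{j,l=0}^N\binom\alpha j\nu^j\frac{\Delta^l}{l!}K_{jl}+O(\|K\|_\infty t^b),\qquad K_{jl}=\int_1^2K(z)z^{\tilde\alpha-j}(\log z)^ldz.$$
The functions $z^{\tilde\alpha-j}(\log z)^l$ are linearly independent, and their Gram matrix is continuous in $\tilde\alpha$. We may therefore prescribe all $K_{jl}$, with $\|K\|_\infty=O(\max|K_{jl}|)$.

For the first two coordinates, take $K_{0l}=G^{(l)}(0)$ and all other $K_{jl}=0$, with $G(x)=(h/t)^x$ and $G(x)=(h/t)^x(\tilde\alpha+x)$ respectively. For the third, take $K_{1l}=G^{(l)}(0)$ and all others zero, with $G(x)=(h/t)^x/(\tilde\alpha+x)$. On $|x|\le|\Delta|$, the derivatives of $G$ up to order $N+1$ are $O((1+|\log(h/t)|)^{N+1})$. Taylor's formula for $G$ completes the proof. $\square$

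**Lemma 5.4.** Let $s\ge\alpha_0+b+1$, $0<\eta<w$, and $t=m^{-y}$ with $y\ge w$. Then $(C^2,C^2\alpha)$ has an estimator with bias $\tilde O(t^b)$ and $L^2$ norm
$$\tilde O\big(m^{\alpha_0y-1+(\alpha_0-1/2)(y-w+\eta)}\big).$$

*Proof.* Put $V=m^{-w+\eta}$. Let $K$ be the Legendre polynomial of degree $N\ge s$ on $[0,1]$, with $K(1)=1$, extended by zero. Define
$$\mu_t(u)=\mathbb EK\Big(\frac{u-X}t\Big),\qquad P_\alpha(z)=\alpha\int_0^1K(x)(z+x)_+^{\alpha-1}dx,\qquad J(\alpha)=\int_{-1}^\infty P_\alpha(z)^2dz.$$
Since $K$ is orthogonal to polynomials of degree below $N$, we have $P_\alpha(z)=O((2+z)^{\alpha-1-N})$. The corresponding bound holds locally for complex $\alpha$, so $J$ is analytic. It is positive because $P_\alpha(z)\sim(1+z)^\alpha$ as $z\downarrow-1$.

Near zero, $\theta-X$ has density $C\alpha x^{\alpha-1}+\varrho(x)$, where $\varrho^{(l)}(x)=O(x^{\alpha+b-1-l})$ for $l\le s-1$. Use this bound with $l=0$ for $z\le1$, and Taylor's formula with $l=s-1$ for $z>1$. We obtain
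$$\mu_t(\theta-tz)=Ct^\alpha\big\{P_\alpha(z)+O(t^b(2+z)^{\alpha+b-s})\big\}$$
for $-1\le z=O(V/t)$, while $\mu_t(\theta-tz)=0$ for $z<-1$. The remainder is square integrable in $z$. As $V/t\ge m^\eta$, for $N$ large and any $\bar z\asymp V/t$,
$$\int_{-1}^{\bar z}\mu_t(\theta-tz)^2dz=C^2t^{2\alpha}\{J(\alpha)+O(t^b)\}.\tag{5.2}$$

Let $\hat\mu_t$ and $\hat\mu_t'$ be the empirical versions of $\mu_t$ on two disjoint subsamples of size $m'\asymp m$. Then
$$\hat Q_t=\frac1t\int_{\tilde\theta-V}^\infty\hat\mu_t(u)\hat\mu'_t(u)\,du$$
has expectation (5.2). Furthermore,
$$\mathbb E\hat\mu_t(\theta-tz)\hat\mu_t(\theta-tz')=(1-1/m')\mu_t(\theta-tz)\mu_t(\theta-tz')+\Sigma(z,z'),\tag{5.3}$$
where $\Sigma(z,z')=O(m^{-1}t^\alpha(2+z)^{\alpha-1})$ and $\Sigma(z,z')=0$ for $|z-z'|>1$. The second moment of $\hat Q_t$ is the double integral of the square of (5.3). Since $\alpha\ge\alpha_1>1/2$,
$$\mathbb E(t^{-2\tilde\alpha}\hat Q_t)^2\lesssim1+m^{-2}t^{-2\alpha}(V/t)^{2\alpha-1}\lesssim m^{-2}t^{-2\alpha_0}(V/t)^{2\alpha_0-1}.$$

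These estimates also hold at constant multiples of $t$. Thus $\sum_{j=0}^{N'}\lambda_j(2^jt)^{-2\tilde\alpha}\hat Q_{2^jt}$ has expectation
$$C^2t^{2\Delta}J(\alpha)\sum_j\lambda_j4^{j\Delta}+O(t^b\max_j|\lambda_j|).$$
Solve a Vandermonde system so that $\sum_j\lambda_j4^{jx}$ agrees to order $N'$ at zero with $t^{-2x}/J(\tilde\alpha+x)$, or with $(\tilde\alpha+x)$ times this function. The $\lambda_j$ are $\tilde O(1)$. For $N'$ large, the two choices estimate $C^2$ and $C^2\alpha$ as required. $\square$

We now construct the distributions for the lower bounds. In this construction and wherever it is used, $\alpha=\alpha_0$. We specify the distribution function of $-X$.

Fix $C_0\in(C_1,C_2)$ and a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Take $w'>w$, $W=m^{-w'}$ and $x_*=m^{-w/(1+b)}$. For $|\vartheta|\le W$, put
$$G_\vartheta(z)=\min\big\{1,\ C_0\big(z-\vartheta\chi(z/x_*)\big)_+^\alpha\big\}.$$
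The endpoint of $X$ is then $-\vartheta$. For $h\to0$ and $\delta=c_0h^b$, define two perturbations:
$$B_\gamma(x)=C_0x^\alpha\big[\chi(x/h)\{(x/h)^{-\delta}-1\}+\delta\omega(x/h)\big]1_{\{x>0\}},$$
$$B_\theta(x)=C_0\chi(x/h)\{(x+\delta h)_+^\alpha-x_+^\alpha\}.$$
The second is used only for $\alpha\ge2$.

Here $\omega$ is smooth, is supported in $(1,2)$, and makes $\int x^jB_\gamma(x)dx=0$ for $0\le j<N$, with $N$ fixed later. These conditions prescribe finitely many integrals $\int x^{\alpha+j}\omega(x)dx$, all bounded as $\delta\to0$. Hence $\omega$ can be a bounded linear combination of fixed smooth functions.

For either perturbation $B$, write $\phi=B'$ and $G^1_\vartheta=G_\vartheta+B(\cdot-\vartheta)$.

**Lemma 5.5.** Let $c_0$ be small and $m$ large, and suppose $h=o(x_*)$ or $\vartheta=0$. Then $G_\vartheta$ and $G^1_\vartheta$ define members of $\mathcal F$. The perturbation $B_\gamma$ changes $\alpha$ to $\alpha-\delta$, and $B_\theta$ moves the endpoint by $\delta h$. The function $\phi$ is supported in $[-h,2h]$, and
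$$\int|\phi|\lesssim h^{\alpha+b},\qquad\int\phi^2\lesssim h^{2\alpha+2b-1}.\tag{5.4}$$
The squared Hellinger distance between $G_0$ and $G_0^1$ is $O(h^{\alpha+2b})$ for $B_\gamma$, and also for $B_\theta$ if $\alpha>2$.

*Proof.* Put $x=z-\vartheta$. The remainder $r$ of $G_\vartheta$ vanishes for $z\le x_*$. Elsewhere, $x^l|r^{(l)}(x)|\lesssim W/x=o(x^b)$, because $W=o(x_*^{1+b})$.

For $x\le h$, the perturbed function equals $C_0h^\delta x_+^{\alpha-\delta}$ or $C_0(x+\delta h)_+^\alpha$. Both are exact powers, and $h^\delta\to1$. On $[h,2h]$, the density changes by a factor $1+O(\delta)$, so it remains positive. For $x\ge h$, divide by the new exact power. The resulting additional remainder, and $x^l$ times its $l$th derivative, are
$$O\big(\delta\{1+\log(x/h)\}\big)=O(c_0x^b).$$
This proves membership in $\mathcal F$.

On the support of $\phi$, the two perturbations satisfy respectively
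$$|\phi(x)|\lesssim\delta x^{\alpha-1}(x/h)^{-\delta}(1+|\log(x/h)|),\qquad|\phi(x)|\lesssim\delta h(x+\delta h)^{\alpha-2}.$$
Integration gives (5.4). It also bounds $\int\phi^2/G_0'$ in the first case and $\int\phi^2/(G_0'+\phi)$ in the second by $O(\delta^2h^\alpha)$, which proves the last claim. $\square$

Let $\mathbb E_*$, $\mathbb E_{0,\vartheta}$ and $\mathbb E_{1,\vartheta}$ refer to one machine sampled from $G_{-W}$, $G_\vartheta$ and $G^1_\vartheta$. Denote the joint densities by $p_*$, $p_{0,\vartheta}$ and $p_{1,\vartheta}$. For $\vartheta\in[0,W]$, put $Z_\vartheta=(p_{1,\vartheta}-p_{0,\vartheta})/p_*$.

**Lemma 5.6.** Fix $w<w'<y'<y$, and let $t=m^{-y'}$ and $h=m^{-y}$.

(i) $\mathbb E_*(p_{0,0}/p_*)^2=O(1)$.

(ii) For either perturbation and every $c\in L^2[0,W]$,
$$\mathbb E_*\Big(\int c(\vartheta)Z_\vartheta d\vartheta\Big)^2\lesssim mW^{1-\alpha}h^{2\alpha+2b}\int c^2.$$

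(iii) For $B_\gamma$ with $N$ large, there is a probability density $\pi$ on $[0,W]$ such that
$$\mathbb E_*\Big(\int\pi(\vartheta)Z_\vartheta d\vartheta\Big)^2\lesssim m^2h^{2\alpha+2b}(t/W)^{2\alpha-1}.$$

*Proof.* Let $f_*=G'_{-W}$ and $\|u\|^2=\int u^2/f_*$. We use the same symbol for the tensor product norms. Note that $f_*\asymp W^{\alpha-1}$ on $[-W/2,3W]$.

Put $u_\vartheta=G'_\vartheta-f_*$ and $\phi_\vartheta=\phi(\cdot-\vartheta)$. We have $|u_\vartheta(z)|\lesssim Wz^{\alpha-2}$ on $[3W,2x_*]$, and $u_\vartheta=0$ beyond $2x_*$. Since $\alpha>1/2$,
$$\|u_\vartheta\|^2\lesssim W^\alpha+W^2\int_W^{2x_*}z^{\alpha-3}dz=o(1/m).\tag{5.5}$$
The last step uses $\alpha w'>1$ and, when $\alpha>2$, the identity $m^{-2w}x_*^{\alpha-2}=1/m$. This proves (i), whose left side is $(1+\|u_0\|^2)^m$.

Remove the singularity at the endpoint by setting
$$\psi_\vartheta(z)=C_0\alpha(z-\vartheta)_+^{\alpha-1}\chi((z-\vartheta)/t),\qquad\bar u_\vartheta=u_\vartheta-\psi_\vartheta.$$
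Then
$$\|\psi_\vartheta\|^2+\|\phi_\vartheta\|^2\lesssim t^{2\alpha-1}W^{1-\alpha}=o(1/m).\tag{5.6}$$
In particular, $u_\vartheta$, $u_\vartheta+\phi_\vartheta$ and $\bar u_\vartheta$ all have norm at most $m^{-1/2}$ for large $m$.

Both $u_\vartheta$ and $\phi_\vartheta$ integrate to zero. Expanding the product densities therefore gives orthogonal terms, and
$$\mathbb E_*\Big(\int cZ_\vartheta d\vartheta\Big)^2=\sum_{q=1}^m\binom mq\Big\|\int c\,\{(u_\vartheta+\phi_\vartheta)^{\otimes q}-u_\vartheta^{\otimes q}\}d\vartheta\Big\|^2.\tag{5.7}$$
The difference in braces telescopes into $q$ terms. Up to a permutation of coordinates, each is $\phi_\vartheta\otimes U_\vartheta$, where $U_\vartheta$ is a product of $q-1$ factors equal to $u_\vartheta$ or $u_\vartheta+\phi_\vartheta$.

For any Hilbert space valued function $H$ supported in $[0,W]$, Young's inequality gives
$$\Big\|\int\phi_\vartheta\otimes H(\vartheta)d\vartheta\Big\|^2=\int\frac{\|(\phi*H)(z)\|^2}{f_*(z)}dz\lesssim W^{1-\alpha}\Big(\int|\phi|\Big)^2\int\|H\|^2.\tag{5.8}$$
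Take $H=cU_\vartheta$. Since $\|U_\vartheta\|^2\le m^{1-q}$ and $\sum_q\binom mqq^2m^{1-q}=O(m)$, part (ii) follows.

For (iii), let $\pi=W^{-1}\pi_0(\cdot/W)$, where $\pi_0$ is a smooth density with compact support in $(0,1)$. Split $U_\vartheta$ into $\bar u_\vartheta^{\otimes(q-1)}$ and a remainder. The remainder vanishes for $q=1$. For $q\ge2$, telescoping and (5.6) give
$$\|U_\vartheta-\bar u_\vartheta^{\otimes(q-1)}\|^2\lesssim q^2m^{2-q}t^{2\alpha-1}W^{1-\alpha}.$$
By (5.8) and $\int\pi^2\asymp1/W$, the remainders contribute to (5.7) at most a constant times
$$\sum_{q\ge2}\binom mqq^4m^{2-q}\,h^{2\alpha+2b}(t/W)^{2\alpha-1}\lesssim m^2h^{2\alpha+2b}(t/W)^{2\alpha-1}.$$

It remains to treat $H=\pi\bar u_\vartheta^{\otimes(q-1)}$. For $l\ge1$, the derivative $\partial_\vartheta^l\bar u_\vartheta$ is supported in $[\vartheta+t,2x_*]$, where
$$|\partial_\vartheta^l\bar u_\vartheta(z)|\lesssim(z-\vartheta)^{\alpha-1-l}\le t^{-l}(z-\vartheta)^{\alpha-1}\min\{1,W/(z-\vartheta)\}.$$
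The calculation in (5.5) thus gives $\|\partial_\vartheta^l\bar u_\vartheta\|\lesssim t^{-l}m^{-1/2}$. In Leibniz's rule for $H^{(N)}$, at most $N$ factors are differentiated. Hence, uniformly in $q$,
$$\int\|H^{(N)}\|^2\lesssim q^{2N}t^{-2N}W^{-1}m^{1-q}.$$

The moments of $\phi$ of order below $N$ vanish. Its $N$-fold primitive $\phi_N$ is therefore supported in $[0,2h]$, with $\int|\phi_N|\le(2h)^N\int|\phi|$. Apply (5.8) to $\phi*H=\phi_N*H^{(N)}$ and sum over $q$. The contribution to (5.7) is
$$O\big(mW^{-\alpha}h^{2\alpha+2b}(h/t)^{2N}\big).$$
Since $h/t$ is a negative power of $m$, this is negligible for $N$ large. $\square$

### 5.2 Proofs for Section 2

*Proof of Theorem 2.1.* Parts (ii) and (iii) follow from Theorem 3.1(i), which is proved independently in Section 5.3.

For (i), put $y=(1+\kappa)/(\alpha_0+2b)$ and $h=m^{-y}$. Then $nh^{\alpha_0+2b}\asymp1$ and $h^b\asymp\varepsilon_n(\gamma)$. If $\alpha_0\ge2$, also $h^{1+b}\asymp\varepsilon_n(\theta)$. Lemma 5.5 with $\vartheta=0$ and Le Cam's two-point bound give the lower bounds for all estimators based on $n$ observations. This argument holds for every $\kappa$.

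For the upper bounds, (2.1) gives $y<w$. Set
$$\xi=Ch^\Delta\big(1,\alpha,(\theta-\tilde\theta)/h\big),\qquad\xi_0=\tilde C(1,\tilde\alpha,0),\qquad\sigma=(mh^{\alpha_0})^{-1/2}.$$
Then $|\xi_0-\xi|=O(m^{-c})$ for a small $c>0$, and $\sigma/\sqrt k\asymp h^b$. The functions $g(x)=-x_1/x_2$ and $g(x)=x_3/x_1$ map $\xi$ to $\gamma$ and $(\theta-\tilde\theta)/h$.

It suffices to construct an estimator $\hat g$ of $g(\xi)$ with bias $O(h^b)$ and variance $O(\sigma^2)$. Each machine then transmits $\hat g$ for the index, or $\tilde\theta+h\hat g$ for the endpoint, and (5.1) applies.

Suppose first that $\alpha_0y\le1$, so that $\sigma\le1$. Take the Taylor polynomial of $g$ at $\xi_0$ of degree $\lceil by/c\rceil$. In each monomial, replace the factors $\xi-\xi_0$ by independent copies of $\hat\xi-\xi_0$, with $\hat\xi$ from Lemma 5.3 at $t=h$. The bias is $O(h^b)$. The variance is $O(\sigma^2)$, because the factors are independent, have bounded second moments and have variances $O(\sigma^2)$.

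Suppose next that $\alpha_0y>1$, which forces $\alpha_0>2$. Put $a=by$ and $p=(\alpha_0y-1)/(2a)$. Lemma 5.3 at $t=h$ gives an $(a,pa)$-estimator of $\xi$. For $0<a'<a$, use $t=m^{-y'}$ with $y'=(y+a')/(1+b)$, and multiply the third coordinate by $t/h$. The bias is $\tilde O(m^{-a'})$, and the $L^2$ norm is $\tilde O(1+m^{\ell(a')})$, where
$$\ell(a')=y-y'+(\alpha_0y'-1)/2.$$
The function $\ell$ is affine, with $\ell(a)=pa$ and $\ell(0)=(y/w-1)/2<0$. Hence $\ell(a')/a'$ is strictly increasing, and we may choose
$$\max\Big\{0,\frac{\ell(a-c/2)}{a-c/2}\Big\}<p'<p.$$
Taking a slightly smaller scale absorbs the logarithms and gives an $(a',p'a')$-estimator for each $a'\le a-c/2$. Lemma 5.2 now provides $\hat g$. $\square$

*Proof of Theorem 2.2.* By Theorem 2.1(i), we may assume $\kappa\ge\kappa_1$. Then
$$e(\kappa)=by_\kappa,\qquad y_\kappa=w+\frac{(\kappa-\kappa_2)_+}{4\alpha_0+2b-1}.$$

We first prove the lower bound. Consider a DC estimator with maximal root mean squared error $R<\infty$. Let $T=k^{-1}\sum_jT_j$, with all $T_j$ evaluated on the same local sample. Convexity of the variance gives
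$$(\mathbb E_FT-\tau)^2+k^{-1}\operatorname{Var}_FT\le\mathbb E_F(\hat\tau-\tau)^2\le R^2.\tag{5.9}$$
Fix $y>y_\kappa$. By (2.2),
$$\kappa+2-2(\alpha_0+b)y-(2\alpha_0-1)(y-w)<0.$$
Choose $w'$ close to $w$ and $y'$ close to $y$. Lemma 5.6(iii) then gives $\mathbb E_*(\int\pi Z_\vartheta d\vartheta)^2=O(1/k)$. Since $\mathbb E_*Z_\vartheta=0$, the Cauchy–Schwarz inequality and (5.9) yield
$$\Big|\int(\mathbb E_{1,\vartheta}T-\mathbb E_{0,\vartheta}T)\pi(\vartheta)d\vartheta\Big|=\Big|\mathbb E_*\Big[(T-\mathbb E_*T)\int\pi Z_\vartheta d\vartheta\Big]\Big|=O(R).$$
For every $\vartheta$, the two extreme value indices are $-1/\alpha_0$ and $-1/(\alpha_0-\delta)$. The left side is therefore at least $\delta/\alpha_0^2-2R$. Hence $R\gtrsim m^{-by}$, and we let $y\downarrow y_\kappa$.

For the upper bound, write $a=by$ and define
$$\varphi(a)=\begin{cases}(\alpha_0y-1)_+/2,&0<y<w,\\ \alpha_0y-1+(\alpha_0-1/2)(y-w),&y\ge w.\end{cases}$$
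Since $\alpha_0w\ge1$, the ratio $\varphi(a)/a$ is nondecreasing. Say that $\xi$ is *estimable at $a$* if it has an $(a,v)$-estimator for every $v>\varphi(a)$.

If $\xi$ is estimable at all $a'\le a$, then $g(\xi)$ is estimable at $a$, for $g$ and $\xi_0$ as in Lemma 5.2. Indeed, apply that lemma with $p=v/a$ and $\varphi(a)/a<p'<p$. Lemma 5.1 supplies $\xi_0$ in each application below.

Lemma 5.3 with $h=1$ shows that $(C,C\alpha)$ is estimable at every $a<bw$; logarithms are again absorbed by a slightly smaller scale. It follows that $\gamma$ and $(C^2,C^2\alpha)$ are estimable at every $a<bw$. If $s\ge\alpha_0+b+1$, Lemma 5.4 shows that $(C^2,C^2\alpha)$ is also estimable at every $a\ge bw$. In that case $\gamma=-C^2/(C^2\alpha)$ is estimable at every $a>0$.

Under the assumptions of the theorem, $\gamma$ is thus estimable at every $a<e(\kappa)$. For such $a$ we have $2a+2\varphi(a)<\kappa$. Indeed, if $y<w$, the left side is less than $\kappa_1$. If $w\le y<y_\kappa$, it equals $\kappa_2+(4\alpha_0+2b-1)(y-w)<\kappa$. We may therefore take $v=\kappa/2-a$, and (5.1) gives $R_n(\gamma)=O(m^{-a})$. $\square$

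### 5.3 Proofs for Section 3

*Proof of Theorem 3.1.* The elementary inequality (5.9), with $\Phi$ the identity, gives $D_n\le R_n$.

Let $(T,\Phi)$ have supremum $D^2<\infty$ in (3.1). For a coordinate $T_i$ of $T$ in an orthonormal basis, put $c(\vartheta)=\mathbb E_*T_iZ_\vartheta$. Then $\int c^2=\mathbb E_*[(T_i-\mathbb E_*T_i)\int cZ_\vartheta d\vartheta]$. By Lemma 5.6(ii) and the Cauchy–Schwarz inequality,
$$\int_0^Wc^2\lesssim mW^{1-\alpha_0}h^{2\alpha_0+2b}\operatorname{Var}_*T_i.$$
Summing over $i$ shows that, for some $\vartheta\in[0,W]$,
$$\|\mathbb E_{1,\vartheta}T-\mathbb E_{0,\vartheta}T\|^2\lesssim kmW^{-\alpha_0}h^{2\alpha_0+2b}D^2.\tag{5.10}$$

Suppose $\kappa>\kappa_1$, and put
$$y^*=w+\frac{\kappa-\kappa_1}{2\alpha_0+2b},$$
so that $by^*=e^*(\kappa)$. For $y>y^*$ and $w'$ close to $w$, the right side of (5.10) is $O(D^2)$. Since $\Phi$ is 1-Lipschitz, the two values of $\tau$ differ by $O(D)$. Lemma 5.5 gives
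$$D_n(\gamma)\gtrsim m^{-by},\qquad\text{and}\qquad D_n(\theta)\gtrsim m^{-(1+b)y}\quad\text{if }\alpha_0\ge2.$$
The oracle rates correspond to $y=w+(\kappa-\kappa_1)/(\alpha_0+2b)$, which is strictly larger than $y^*$. This proves the polynomial loss in these cases, and the lower bound in (ii).

If $\alpha_0<2$, compare $G_0$ with $G_{-W}$, whose endpoints differ by $W$. Lemma 5.6(i) gives $W\le2D+O(\sqrt kD)$. Hence $D_n(\theta)\gtrsim m^{-w'-\kappa/2}$ for every $w'>w$. As $w=1/\alpha_0>1/2$, this exceeds $n^{-w}$ by a power of $n$, for any $\kappa>0$ and $w'$ close to $w$. Part (i) follows.

For the upper bound in (ii), use the notation of Lemma 5.4 with $t=m^{-y^*}$. Each machine transmits the pair of functions
$$T_i(u)=t^{-\tilde\alpha}(it)^{-1/2}\,1_{\{u\ge\tilde\theta-V\}}\,\hat\mu_{it}(u)\in L^2(\mathbb R),\qquad i=1,2.$$
Expectations are now unconditional. Up to a negligible contribution from $\mathcal E^c$,
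$$\mathbb ET_i(u)=\lambda(u)(it)^{-1/2}\mu_{it}(u),\qquad\lambda(u)=\mathbb E\big[t^{-\tilde\alpha}1_{\{u\ge\tilde\theta-V\}}1_{\mathcal E}\big].$$
The function $\lambda$ equals a constant $\lambda_0\sim t^{-\alpha}$ for $u\ge\theta-V/2$. It vanishes for $u<\theta-2V$ and lies in $[0,\lambda_0]$ in between. Applying (5.2) to these two windows gives
$$\|\mathbb ET_i\|^2=\lambda_0^2C^2(it)^{2\alpha}\{J(\alpha)+O(t^b)\}.$$
Both norms are thus bounded below by a constant $c_1>0$, and $\log_2(\|\mathbb ET_2\|/\|\mathbb ET_1\|)=\alpha+O(t^b)$.

Let $-1/\Phi(x_1,x_2)$ be the projection of $\log_2\{(\|x_2\|\vee c_1)/(\|x_1\|\vee c_1)\}$ onto $[\alpha_1,\alpha_0]$. Then $\Phi$ has a fixed Lipschitz constant, which we absorb into $T$, and $\Phi(\mathbb ET)=\gamma+O(t^b)$. By (5.3),
$$\mathbb E\|T\|^2\lesssim1+\frac{(V/t)^\alpha}{mt^\alpha}\lesssim\frac{V^{\alpha_0}}{mt^{2\alpha_0}}\asymp k\,t^{2b}m^{\alpha_0\eta}.$$
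Hence $D_n(\gamma)\lesssim m^{-e^*(\kappa)+\alpha_0\eta/2}$. Letting $\eta\downarrow0$ completes the proof. $\square$
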